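\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{\bf Race and Ethnicity Prediction from Name Lists without Exclusivity, Geographic Prevalence, or Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The list-powered BISG method of Chasalow, Dasanaike and Imai predicts group membership from lists of typical names. It assumes that names are independent of location within each group, and it needs either the group shares of every location or lists whose names no other group holds. We show that all of these requirements can be removed when a second categorical variable, such as a first name or a binary outcome, is observed. The surname, the second variable and the location may depend on one another through arbitrary pairwise interactions shared by the groups, so that no conditional independence need hold. Outside a null set that does not involve these interactions, the joint distribution is identified up to the labels of the groups, which the lists supply. With $d$ groups and a binary second variable, $d+1$ surname clusters and $d^2+d$ locations suffice, while $d$ clusters never do. Two locations suffice with $2d+1$ clusters of first names and of surnames, but not with $2d-1$. Adding any unrestricted three-way interaction to the model destroys identification.
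\end{abstract}

\section{Introduction}

The records used to study racial and ethnic disparities seldom say to which group a person belongs. Bayesian Improved Surname Geocoding (BISG) fills the gap with a probability computed from surname and location \citep{elliott}, and such probabilities can be turned into valid estimates of disparities \citep{mccartan}. BISG needs a table of group frequencies by name, which exists for few countries and few groups.

\citet{cdi} replace this table with lists of typical names. Their method, list-powered BISG ($\ell$BISG), rests on two identification results. Both assume that the name information is independent of the location $G$ given the group $R$. First, if the matrix $M$ of geographic prevalences $\Pr(R=r\mid G=g)$ is known and has full column rank, a regression identifies the distribution of names in each group. Second, if $M$ is unknown, it can be recovered from the matrix $\beta$ of list rates by location:
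\begin{equation}\label{eq-cdi}
\Pr(R=r\mid G=g)=\beta_{gr}\big((\beta^\top\beta)^{-1}\beta^\top\one\big)_r .
\end{equation}
This requires a list for every group, full column rank of $\beta$, and \emph{exclusive} lists, meaning that nobody has a name on the list of another group. Their sensitivity analysis admits cross-listing rates that are known and take at most two values. To use first names, they also assume that the two names are independent given group and location.

These conditions are demanding. In the data of \citet{cdi}, $26.9\%$ of Florida registrants and $57.1\%$ of Lebanese registrants have a surname on more than one generated list, and the Lebanese prevalences had to be computed from the recorded sects. Moreover, surnames do depend on location within groups, and this biases BISG \citep{greengard}.

We remove these conditions simultaneously. Let $S$ be the surname and $F$ a second categorical variable. We allow arbitrary interactions between $S$ and $G$, between $F$ and $G$, and between $F$ and $S$, provided that the groups share them. Our main result, Theorem~\ref{thm-main}, shows that the joint distribution of $(F,S,G,R)$ is then generically identified. It uses no prevalence data and no information about cross-listing rates, and it allows fewer locations than groups. The lists serve only to name the groups. When prevalence is known, the association between the two names may also differ freely across groups (Theorem~\ref{thm-known}).

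The argument has two parts. Without geographic bias, the $F\times S$ tables of all locations lie in one $d$-dimensional space. Geographic bias multiplies the rows and columns of each table by unknown numbers, so that only its odds ratios remain informative. We first prove that these odds ratios determine the space, up to a single rescaling common to all locations. We then show that the space determines both the association between the names and the individual groups.

The price is the second variable, which cannot be avoided (Proposition~\ref{prop-limits}), and a null set of parameter values, which two further results remove in special cases. Section~\ref{sec-results} shows that our requirements on the numbers of name clusters and locations are optimal, or nearly so, in several designs.

\subsection*{Related literature}

With one name variable and unrestricted lists, the problem is only partially identified \citep{henry}. With two variables that are independent of each other and of location within groups, identification is classical \citep{kruskal,hui,allman}. Thus the removal of exclusivity \emph{under conditional independence} is not our contribution. For that model, when the third variable has many values, the threshold for generic uniqueness over the complex numbers is $d\le(n_1-1)(n_2-1)$, where $n_1$ and $n_2$ count the values of the other two \citep{bocci}. We find the same threshold for finite identification when all pairwise interactions are present.

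The model we study is not new. It is a latent class model with direct effects between indicators \citep{hagenaars}. Also, \citet{greengard} add to BISG a surname-by-location term shared by all groups, while retaining the name frequency table. On identification, \citet{oberski} study local identifiability of direct effects among binary items, and \citet{stanghellini} treat graphical models with a binary hidden variable. \citet{bowers} require conditionally independent blocks of items. \citet{kanamori} require each component to be the same in all populations and independent on some pair of coordinates. \citet{oneto} and \citet{antolini} study entrywise products of low-rank tensors, whereas our nuisance factor has no rank restriction. We know of no published global identification theorem for three observed variables with all three direct effects.

We borrow several techniques. The count of how many generic locations suffice is in the spirit of \citet{sontag}. The limits in Lemma~\ref{lem-rigid} are an elementary use of logarithmic limit sets \citep{bergman}. The eigenvector argument for unknown row scalings is familiar from blind calibration \citep{balzano}.

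\section{Methods}

Each person belongs to an unobserved group $R\in\{1,\dots,d\}$, where $d\ge2$ is known. We observe a surname category $S$, a location $G$ and a second variable $F$, which take $d_S$, $d_G$ and $d_F$ values. The categories may be patterns of list membership or clusters of name embeddings. We call $F$ the first name, but it can be any categorical variable, including an outcome.

Section~\ref{sec-model} states the model. Sections~\ref{sec-recover} and~\ref{sec-known} treat unknown and known prevalence. Section~\ref{sec-estimation} turns to labels and estimation. The proofs are in the appendix.

\subsection{Shared interactions in place of conditional independence}\label{sec-model}

A name can be unusually common in one place because of local fashion or family history. We allow any such effect, as long as it multiplies the odds of the name by the same factor in every group.

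\begin{assumption}[Shared geographic bias]\label{a-geo}
For some positive $u_g$ and $v_g$,
\[
\Pr(F=f,S=s\mid R=r,G=g)\ \propto\ \phi_r(f,s)\,u_g(f)\,v_g(s),
\]
where the normalizing constant depends on $r$ and $g$.
\end{assumption}

In the same way, some first names may go with some surnames.

\begin{assumption}[Shared name association]\label{a-name}
For some positive $\kappa$, we have $\phi_r(f,s)=\kappa(f,s)A_{fr}B_{sr}$.
\end{assumption}

The conditional independence assumptions of $\ell$BISG with first names are the case $u_g=v_g=\kappa=1$. Together, our assumptions say that
\begin{equation}\label{eq-model}
\Pr(f,s,g,r)=W(f,s,g)\,A_{fr}B_{sr}C_{gr},\qquad W(f,s,g)=\kappa(f,s)\,u_g(f)\,v_g(s).
\end{equation}
This is the log-linear model for $(F,S,G,R)$ with all six two-way interactions. It is symmetric in the three observed variables. The factor $W$ cancels from the target probabilities:
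\begin{equation}\label{eq-post}
\Pr(R=r\mid f,s,g)\ \propto\ A_{fr}B_{sr}C_{gr}.
\end{equation}
All parameters are positive unless we say otherwise.

\subsection{Recovering geographic prevalence}\label{sec-recover}

\subsubsection{Exclusive lists with geographic bias}

We start with a case that has a closed form. Suppose that both names have exclusive lists. Let $F,S\in\{0,1,\dots,d\}$ record the list that contains each name, with $0$ for an unlisted name. Then $A_{fr}$ is positive for $f\in\{0,r\}$ and zero otherwise, and likewise for $B$. Write $P_g(f,s)=\Pr(f,s\mid G=g)$ and define
\[
\tilde\beta_{gr}=\frac{P_g(r,0)\,P_g(0,r)}{P_g(r,r)\,P_g(0,0)} .
\]

\begin{proposition}\label{prop-closed}
In this setting, if $\tilde\beta$ has full column rank, then
\begin{equation}\label{eq-closed}
\Pr(R=r\mid G=g)=\Pr(F=r\text{ or }S=r\mid G=g)+P_g(0,0)\,\tilde\beta_{gr}\big((\tilde\beta^\top\tilde\beta)^{-1}\tilde\beta^\top\one\big)_r .
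\end{equation}
\end{proposition}

This is the calibration of equation~\eqref{eq-cdi}, applied to capture--recapture ratios \citep{sekar} in place of list rates. Geographic bias cancels because $\tilde\beta_{gr}$ is an odds ratio.

\subsubsection{Arbitrary lists}

We now drop exclusivity. Rescaling does not change \eqref{eq-post}, so we set the first columns of $A$, $B$ and $C$ and the first rows of $A$ and $B$ equal to one. The remaining entries form a vector $\theta$ of length $p=(d-1)(d_F+d_S+d_G-2)$.

A \emph{format} $n=(n_1,n_2,n_3)$ lists $d_F$, $d_S$ and $d_G$ in any order. Given true values $(\theta,W)$, consider all positive joint distributions of the form \eqref{eq-model} that have the same distribution of $(F,S,G)$. We call the format
\begin{itemize}
\item \emph{identified} if these differ only by a relabeling of the groups,
\item \emph{finitely identified} if there are finitely many of them,
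\item \emph{unidentified} if there is a continuum of them.
\end{itemize}
In each case the property must hold for every $\theta$ outside the zero set of a nonzero polynomial and for \emph{every} $W$. The competing distributions need not avoid this zero set.

We also call a format \emph{nondefective} if the tangent spaces to the set of rank-one arrays of that size at $d$ generic points are linearly independent. This is the usual condition for finite identification under conditional independence.

\begin{theorem}\label{thm-main}
Suppose that Assumptions~\ref{a-geo} and~\ref{a-name} hold. Let
\[
N=(n_1-1)(n_2-1),\qquad D=N+(d-1)(n_1+n_2-2).
\]
\begin{enumerate}
\item[(a)] If $(N-d+1)\,n_3<D$, and in particular if $N<d$, then $n$ is unidentified.
\item[(b)] The format $n$ is finitely identified in each of the following cases:
\begin{enumerate}
\item[(i)] $N\ge d$ and $n_3>D$;
\item[(ii)] $n=(2,2d,2d)$;
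\item[(iii)] $n=(m_1+2,m_2+2,m_3+2)$, where $(m_1,m_2,m_3)$ is nondefective and $(m_i-1)(m_j-1)\ge2(d-1)$ for all $i\ne j$.
\end{enumerate}
\item[(c)] The format $n$ is identified if both of the following hold:
\begin{enumerate}
\item[(c1)] $n_2>d$, or $(n_1,n_2-1,n_3)$ is finitely identified;
\item[(c2)] $n$ satisfies (b)(i), or $(n_1,n_2,n_3-1)$ is finitely identified.
\end{enumerate}
\item[(d)] Identification and finite identification persist when any $n_i$ is increased.
\end{enumerate}
In particular, the formats $(2,\,d+1,\,d^2+d)$ and $(2,\,2d,\,2d+1)$ are identified.
\end{theorem}

Since the whole joint distribution is identified, so are the geographic prevalences, the individual probabilities \eqref{eq-post}, and all coverage and cross-listing rates.

\subsubsection{Removing the exceptional set}

If the two names are independent given group and location, as \citet{cdi} assume, explicit rank conditions can replace genericity. Geographic bias is still allowed.

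\begin{theorem}\label{thm-point}
Consider model \eqref{eq-model} with $\kappa=1$, allowing zero entries in $A$ and $B$. Suppose that each of $A$ and $B$ has no zero row and has $d+1$ rows, any $d$ of which are linearly independent. Suppose also that no two columns of $C$ are proportional. Then, within this model, the distribution of $(F,S,G)$ determines the joint distribution up to relabeling.
\end{theorem}

Exclusive lists with incomplete coverage satisfy the condition on the rows. The condition on $C$ can hold with two locations.

\subsubsection{Discussion}

Parts (a) and (b)(i) of Theorem~\ref{thm-main} give an exact criterion: when one variable has enough values, the model is finitely identified if and only if $N\ge d$. By parts (c) and (d), adding one value to each of two variables always turns finite identification into identification. Under the side condition of (b)(iii), giving up conditional independence therefore costs at most three values per variable.

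The model cannot be enlarged by a further interaction, and the second variable cannot be dropped.

\begin{proposition}\label{prop-limits}
\begin{enumerate}
\item[(a)] If any one unrestricted three-way interaction is added to \eqref{eq-model}, then $\Pr(R=1)$ is not locally identified at any positive parameter value.
\item[(b)] If $d_F=1$, then every positive matrix $B$ is compatible with the data, even when geographic prevalence is known.
\end{enumerate}
\end{proposition}

\subsection{Known geographic prevalence}\label{sec-known}

When $M$ is known, we can dispense with Assumption~\ref{a-name}. This extends the first identification result of \citet{cdi} to names that depend on location. We say that $\phi_1,\dots,\phi_d$ are in \emph{general position} if no nontrivial linear combination of them vanishes at $d$ cells $(f,s)$. Almost all tables have this property.

\begin{theorem}\label{thm-known}
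Let $(d_F-1)(d_S-1)\ge d$ and $d_G>d\,d_Fd_S$. Consider the models that satisfy Assumption~\ref{a-geo} with $\phi_1,\dots,\phi_d$ in general position. For every such $\phi$, all $u_g$ and $v_g$, and almost every $M$, the matrix $M$ and the tables $\Pr(F,S\mid G)$ determine $\Pr(F,S,R\mid G)$ within this class, including the labels.
\end{theorem}

\subsection{Labels and downstream estimation}\label{sec-estimation}

Suppose that membership $L_r$ in the list of group $r$ is a function of $(F,S)$. Let $\pi_{r,r'}=\Pr(L_{r'}=1\mid R=r)$.

\begin{assumption}[Informative lists]\label{a-label}
For every permutation $\sigma$ other than the identity, $\sum_r\pi_{r,r}>\sum_r\pi_{\sigma(r),r}$.
\end{assumption}

Equivalently, the true labeling uniquely maximizes the diagonal dominance score of \citet{cdi}. This holds, for example, if each list is more common in its own group than in any other. The cross-listing rates may be large, unequal and unknown. Since the rates are identified up to relabeling, the assumption selects the labels.

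\begin{corollary}\label{cor-mle}
Suppose that Assumptions~\ref{a-geo}, \ref{a-name} and~\ref{a-label} hold and that the format is identified. For almost every $\theta$ and every $W$, the maximum likelihood estimator of the joint distribution from a random sample is consistent, asymptotically normal at the usual root rate, and efficient. The deviance is asymptotically $\chi^2$ with $(d_F-1)(d_S-1)(d_G-1)-p$ degrees of freedom.
\end{corollary}

Thus the model can be tested without labeled data whenever this number is positive. If $F$ is itself the outcome, group disparities are functions of the joint distribution. If the outcome $Y$ is a fourth variable, independent of $(F,S)$ given $(R,G)$, then $\Pr(y\mid f,s,g)=\sum_r\Pr(r\mid f,s,g)\Pr(y\mid r,g)$, as in \citet{mccartan}. For each $g$ this system has rank $d$ by Lemma~\ref{lem-vand}(a), so it identifies $\Pr(y\mid r,g)$.

\section{Results}\label{sec-results}

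We evaluate Theorem~\ref{thm-main} in concrete designs and give a small exact example. We do not analyze data.

\subsection{Numbers of clusters and locations}

\begin{table}[ht]\centering\small
\begin{tabular}{lll}
\toprule
Design & Identified if & Unidentified if\\
\midrule
$d_F=2$, $d_G\ge d^2+d$ & $d_S\ge d+1$ & $d_S\le d$\\
$d_F=2$, $d_S=d+1$ & $d_G\ge d^2+d$ & $d_G\le d^2+d-2$\\
$d_F=d_S=K$, $d_G=2$ & $K\ge2d+1$ & $K\le2d-1$\\
$d_F=d_S=K$, $d_G>(K-1)(K+2d-3)$ & $(K-1)(K-2)\ge d$ & $(K-1)^2<d$\\
$d_F=d_S=d_G=K\ge8$ & $d\le\frac{(K-3)^3}{3K-11}$ & $d>1+\frac{(K-1)^3}{3K-2}$\\
$d_F=d_S=K$, $d_G=6$ & $K\ge d+2$ & \\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm-main}, derived in Appendix~\ref{app-rest}.}\label{tab}
\end{table}

The first row of Table~\ref{tab} is an exact characterization. Each of the next three leaves at most one value undecided. In the fifth, both bounds place the smallest sufficient $K$ at $\sqrt{3d}+O(1)$. For seven Lebanese sects and a residual group, the last row asks for ten clusters per name and six districts. With five racial groups and a binary outcome, six surname clusters and thirty counties suffice.

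\subsection{An example with geographic bias}

Take two groups and two locations, in which group~1 has shares $3/4$ and $1/4$. The lists are exclusive and $\kappa=1$. Each list covers half of its group, except that in location~2 the surname list of group~1 covers three quarters. The surname list rates are then $(3/8,1/8)$ and $(3/16,3/8)$. Equation~\eqref{eq-cdi} returns $4/5$ and $2/5$ for the shares of group~1, overstating the second by $15$ percentage points.

The rows of $\tilde\beta$ are $(3/4,1/4)$ and $(1/7,6/7)$. For location~2, equation~\eqref{eq-closed} gives $7/32+(7/32)(1/7)=1/4$, which is correct.

\section{Conclusion}

Given a second observed variable, prediction from name lists needs neither prevalence data, nor exclusive lists, nor conditional independence. It is enough that the groups share the direct associations among the observed variables and that these variables have a modest number of values.

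That assumption can fail, for example if a surname is concentrated in one county among one group only. Our results also concern identification and fixed-dimensional asymptotics. All information about the groups comes from the three-way interaction of the observed table, so estimates may be imprecise when that interaction is weak. Performance on voter files remains to be studied. We have also not decided the boundary cases in Table~\ref{tab}, or whether the parameter count of Theorem~\ref{thm-main}(a) is the only obstruction to finite identification in every format.

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Odds ratios and generic parameters}

We index the three variables by $i,j,k$, starting at $0$ and in the order of the format, with matrices $A,B,C$. Reordering the variables changes $\theta$ by an invertible monomial map, so it does not affect our definitions. We write $\circ$ and $/$ for entrywise products and quotients. Let
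\[
\Phi_r=(A_{ir}B_{jr})_{i,j},\qquad X_k=\sum_rC_{kr}\Phi_r,\qquad V=\operatorname{span}_{\mathbb C}(\Phi_1,\dots,\Phi_d).
\]
For $i,j,k\ge1$ define
\[
\chi_{ij}(X)=\frac{X_{ij}X_{00}}{X_{i0}X_{0j}},\qquad \Psi_{ijk}(\theta)=\frac{\chi_{ij}(X_k)}{\chi_{ij}(X_0)} .
\]
A positive array is a product of two-way factors exactly when all its ratios of the second kind equal one. Hence $\theta'$ fits the observed distribution generated by $(\theta,W)$ if and only if $\Psi(\theta')=\Psi(\theta)$, and $W'$ is then determined. This condition does not involve $W$. Also, $\theta$ is a smooth function of the probabilities \eqref{eq-post}, so different values of $\theta'$ give different joint distributions. Primes always refer to the competing model.

We call $\theta$ \emph{generic} if its entries are algebraically independent over $\Q$. We call a vector $x\in\mathbb C^d$ \emph{generic over} a field $\K$ if $x_2/x_1,\dots,x_d/x_1$ are algebraically independent over $\K$. We use three standard facts.

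\begin{enumerate}
\item[(G1)] Let a cone in $\mathbb C^d$ be defined by polynomial equations and inequations over $\K$, possibly with quantifiers. By Chevalley's theorem it is constructible over $\K$. Hence it contains a given vector generic over $\K$ if and only if it is dense in the Euclidean topology.
\item[(G2)] Let the $m(d-1)$ ratios within the rows of an $m\times d$ matrix be algebraically independent over $\K_0$. If $\K_1$ has transcendence degree less than $m$ over $\K_0$, then some row is generic over $\K_1$. Otherwise the ratios would have transcendence degree less than $m+m(d-2)$ over $\K_0$.
\item[(G3)] A point of a semialgebraic set defined over $\Q$ has transcendence degree at most the dimension of the set. Such a set of values of $\theta$ that contains no generic point lies in the zero set of a nonzero polynomial.
\end{enumerate}

The exceptional sets in Theorem~\ref{thm-main} are semialgebraic over $\Q$ by the Tarski--Seidenberg theorem \citep{bcr}. By (G3), it suffices to prove the theorem for generic $\theta$.

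Call a format \emph{regular} if the Jacobian of $\Psi$ has rank $p$ at some point, and hence at every generic point.

\begin{lemma}\label{lem-regular}
Let $\theta$ be generic. If the format is regular, then there are finitely many $\theta'$ with $\Psi(\theta')=\Psi(\theta)$, and each is generic and algebraic over $\Q(\theta)$. Otherwise, $\Psi$ is constant on a smooth curve that passes through $\theta$ with nonzero velocity. Thus a format is finitely identified if it is regular, and unidentified if it is not.
\end{lemma}

\begin{proof}
In the regular case, $p$ components of $\Psi$ are algebraically independent functions, so $\Q(\Psi(\theta))$ has transcendence degree $p$. This field lies in $\Q(\theta')$, which has $p$ generators. Hence $\theta'$ is generic and algebraic over $\Q(\Psi(\theta))\subseteq\Q(\theta)$. The set of such $\theta'$ is countable and semialgebraic, so it is finite. In the other case the rank is constant near $\theta$ and less than $p$, and the constant rank theorem gives the curve.
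\end{proof}

A matrix is \emph{additive} if its entries have the form $\alpha_i+\alpha'_j$. A $d$-dimensional space of matrices is in \emph{general position} if no nonzero element vanishes at $d$ cells.

\begin{lemma}\label{lem-vand}
Let $\theta$ be generic and $N\ge d$. For real numbers $z_{rq}$, put $Z_r=\sum_{q\ne r}z_{rq}\Phi_q/\Phi_r$.
\begin{enumerate}
\item[(a)] The space $V$ has dimension $d$ and is in general position.
\item[(b)] If $Z_r-Z_{r+1}$ is additive for every $r<d$, then all $z_{rq}$ vanish.
\item[(c)] If $N\ge2(d-1)$ and $Z_1-Z_d$ is additive, then all $z_{1q}$ and $z_{dq}$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim says that certain matrices, rational in $\theta$, have full rank. It therefore suffices to check one point. Take the entrywise powers $\Phi_r=\tau^{r-1}$, where $\tau_{ij}=2^{i+n_1j}$. The entries of $\tau$ are distinct, so (a) follows from the Vandermonde determinant.

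Suppose that $\sum_lz_l\tau^l$ is additive, where $l$ ranges over at most $N$ nonzero integers. Taking differences over adjacent rows and columns gives
\[
\sum_lz_l(2^l-1)(2^{n_1l}-1)\,2^{lx}=0
\]
at the $N$ distinct values $x=i+n_1j$ with $i\le n_1-2$ and $j\le n_2-2$. A nonzero real exponential sum with at most $N$ terms has fewer than $N$ real zeros. Hence all $z_l$ vanish.

Now $Z_r=p_r(\tau)$, where $p_r$ is a Laurent polynomial with nonzero exponents in $[1-r,d-r]$. The difference $p_r-p_{r+1}$ involves at most $d$ exponents, and $p_1-p_d$ at most $2(d-1)$. Thus $p_1=\dots=p_d$ in (b), and $p_1=p_d$ in (c). Since $p_1$ has only positive exponents and $p_d$ only negative ones, these polynomials are zero.
\end{proof}

\section{Odds ratios determine a space of tables}

Let $T$ be the group, under $\circ$, of complex $n_1\times n_2$ matrices of rank one with no zero entry. Multiplying by an element of $T$ rescales rows and columns. Two matrices without zero entries differ by such a factor exactly when they have the same odds ratios $\chi_{ij}$. Given spaces $V$ and $V'$, we call $X'\in V'$ a \emph{partner} of $X\in V$ if $X'=t\circ X$ for some $t\in T$.

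\begin{lemma}\label{lem-rigid}
Let $2\le d\le N$, and let $V$ and $V'$ be any $d$-dimensional complex spaces of $n_1\times n_2$ matrices in general position.
\begin{enumerate}
\item[(a)] If the elements that have a partner are dense in $V$, then $V'=t\circ V$ for a single $t\in T$. Its entries can be taken in any field that contains the entries of bases of $V$ and $V'$.
\item[(b)] If $V'=V$, the elements that have a partner not proportional to themselves are not dense in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a cell $(i,j)$ a \emph{border} cell if $i=0$ or $j=0$, and an \emph{interior} cell otherwise. For a set $J$ of $d-1$ interior cells, let $X^J$ be the unique element of $V$ that vanishes on $J$ and has entry $1$ at $(0,0)$. It has no other zero. Define $X'^J\in V'$ in the same way.

\smallskip\noindent\emph{Step 1: partners near $X^J$.}
Order $J$ as $c_1,\dots,c_{d-1}$. The entries $x_l=X_{c_l}$ are coordinates on $V_1=\{X\in V:X_{00}=1\}$, with origin $X^J$. For $0<\delta<1$, consider the open subset
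\[
\Omega_\delta=\{X\in V_1:\ 0<|x_l|<\delta\,|x_1\cdots x_{l-1}|\ \text{ for all } l\}.
\]
We claim that the partners of points of $\Omega_\delta$ tend to $X'^J$ in projective space, uniformly as $\delta\to0$.

By compactness, it suffices to take $X^{(\nu)}\in\Omega_{\delta_\nu}$ with $\delta_\nu\to0$ whose partners of unit norm converge to some $Z\in V'$, and to show that $Z$ vanishes on $J$. Choose an interior cell $o\notin J$, which exists because $d\le N$. Regard cells as edges of the bipartite graph on the $n_1+n_2$ rows and columns. The border is a spanning tree. The border, $J$ and $o$ together have $n_1+n_2-1+d$ edges, and $Z$ vanishes on at most $d-1$ of them. Hence these edges contain a cycle on which $Z$ has no zero.

Multiply alternate entries along this cycle and divide by the remaining ones. This ratio is invariant under $T$, so its value at $X^{(\nu)}$ has a finite nonzero limit. Suppose that the cycle meets $J$, and let $l$ be the largest index with $c_l$ on the cycle. Entries outside $J$ have nonzero limits, and all coordinates have modulus below one. Thus the ratio or its reciprocal is $O(|x_l|/|x_1\cdots x_{l-1}|)=O(\delta_\nu)$, a contradiction.

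The cycle is therefore the four-cycle through $o$ and $(0,0)$, and so $Z_{00}\ne0$. For $(i,j)\in J$, the partners satisfy $X'_{ij}X'_{00}=\chi_{ij}(X^{(\nu)})X'_{i0}X'_{0j}$, and $\chi_{ij}(X^{(\nu)})\to0$. Hence $Z_{ij}=0$, which proves the claim.

Part (b) follows. The map $(\chi_c)_{c\in J}$ has an invertible diagonal derivative at $X^J$, so it is injective on a neighborhood of $X^J$ in $V_1$. For small $\delta$, a point of $\Omega_\delta$ and any partner rescaled to lie in $V_1$ both belong to this neighborhood. They have the same odds ratios, so they coincide. Thus partners are proportional on the open cone over $\Omega_\delta$.

From now on, assume the hypothesis of (a). For small $\delta$, every point of the closure of $\Omega_\delta$ has a partner. To see this, approximate it by points of $\Omega_\delta$ that have partners, and scale the partners to have entry $1$ at $(0,0)$. By the claim, all border entries stay bounded away from $0$ and $\infty$. The multipliers are determined by their border entries, so a subsequence converges in $T$. In particular, all points with $|x_1|<\delta$ and $x_2=\dots=x_{d-1}=0$ have partners. Taking $x_1=0$ gives
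\[
X'^J=t^J\circ X^J\qquad\text{for a unique }t^J\in T,\ \text{with } t^J_{00}=1 .
\]

\smallskip\noindent\emph{Step 2: moving one cell.}
Let $J=I\cup\{c\}$ and $\bar J=I\cup\{\bar c\}$, where $|I|=d-2$ and the distinct interior cells $c,\bar c\notin I$ share a row or a column. Let $\Theta$ be the six-cell submatrix spanned by $(0,0)$, $c$ and $\bar c$. It is disjoint from $I$. We show that $t^J=t^{\bar J}$ on the border cells of $\Theta$. After transposing if necessary, $c=(i,j)$ and $\bar c=(\bar\imath,j)$.

The elements of $V$ that vanish on $I$ form a plane $V_I$, with projective line $\ell$. Define $V'_I$ and $\ell'$ likewise. By general position, the six entries in $\Theta$ are nonzero linear forms with six distinct zeros on $\ell$. Consider
\[
\chi_c=\frac{X_{ij}X_{00}}{X_{i0}X_{0j}},\qquad \chi_{\bar c}=\frac{X_{\bar\imath j}X_{00}}{X_{\bar\imath0}X_{0j}} .
\]
Their only common zero is the zero of $X_{00}$, which is simple. Their only common pole is the zero of $X_{0j}$. So the morphism $(\chi_c,\chi_{\bar c})$ from $\ell$ to a product of two projective lines has exactly one preimage of $(0,0)$, and it is unramified there. It therefore has degree one onto its image. The same holds on $\ell'$.

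By Step~1 with $c_1=c$, infinitely many points of $\ell$ have partners, and these lie on $\ell'$. The two irreducible image curves share infinitely many points, so they coincide. Hence there is a projective isomorphism $\ell\to\ell'$ that preserves $\chi_c$ and $\chi_{\bar c}$. Let $\mu:V_I\to V'_I$ be a linear map that induces it.

Comparing zeros and poles, $\mu$ sends the zero of each of the six entries to the zero of the same entry. Thus $(\mu X)_e=\gamma_eX_e$ for $e\in\Theta$, with constants $\gamma_e$. Scale $\mu$ so that $\gamma_{00}=1$. Then $\mu X^J=X'^J$ and $\mu X^{\bar J}=X'^{\bar J}$. So both $t^J$ and $t^{\bar J}$ equal $\gamma$ on the border cells of $\Theta$.

\smallskip\noindent\emph{Step 3: all multipliers agree.}
Fix $i\ge1$. Join two interior cells if they share a row or a column and at least one of them lies in row $i$. This graph is connected, so the transpositions along its edges generate all permutations of the interior cells. Any two sets $J$ are therefore linked by moves as in Step~2 with $(i,0)\in\Theta$. Hence $t^J_{i0}$ does not depend on $J$. By symmetry, neither does $t^J_{0j}$, and so $t^J=t$ for all $J$.

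The matrices $X^J$ span $V$, as one sees by letting $J$ range over the subsets of size $d-1$ of $d$ fixed interior cells. Thus $V'=t\circ V$. The entries of $t$ are rational functions of the entries of the two bases.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}

We first show that a competing model differs from the true one by a change of basis.

\begin{lemma}\label{lem-reduce}
Let $N\ge d$, and suppose that $n_3>D$ or that $(n_1,n_2,n_3-1)$ is regular. Let $\theta$ be generic, let $\Psi(\theta')=\Psi(\theta)$, and suppose that $V'$ has dimension $d$ and is in general position. Put $E=X'_0/X_0$. Then there is an invertible $d\times d$ matrix $Q$ such that
\begin{equation}\label{eq-Q}
\Phi'_r=E\circ\sum_qQ_{rq}\Phi_q ,
\end{equation}
and, with $C_k$ denoting row $k$ of $C$, the competing probabilities of group $r$ in slice $k$ are
\begin{equation}\label{eq-Qpost}
C'_{kr}\Phi'_r/X'_k=(C_kQ^{-1})_r\Big(\sum_qQ_{rq}\Phi_q\Big)\Big/X_k .
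\end{equation}
\end{lemma}

\begin{proof}
Let $E_*$ have border entries $1$ and interior entries $\chi_{ij}(E)$. Since $\Psi(\theta')=\Psi(\theta)$, the matrices $X'_k/E_*$ and $X_k$ have the same odds ratios. So every $X_k$ has a partner in $V'/E_*$.

Let $\K_0=\Q(A,B)$ and $\K_1=\K_0(A',B',E_*)$. We show that some row of $C$ is generic over $\K_1$. The matrices $A'$, $B'$ and $E_*$ have $D$ free entries, so if $n_3>D$ this follows from (G2). In the other case, apply Lemma~\ref{lem-regular} to the table without its last slice. It shows that $A'$, $B'$ and $E_*$ are algebraic over the field generated by $\theta$ without the last row of $C$. That row is therefore generic over $\K_1$.

By (G1), the elements of $V$ with a partner in $V'/E_*$ are dense. Lemma~\ref{lem-rigid}(a) gives $V'=E_*\circ t\circ V$. Then $X'_k/(E_*\circ t)$ is a partner of $X_k$ in $V$ itself. Every row of $C$ is generic over $\K_0$, so by Lemma~\ref{lem-rigid}(b) and (G1) this partner is proportional to $X_k$.

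Taking $k=0$ shows that $E_*\circ t$ is proportional to $E$. Hence $V'=E\circ V$, which gives \eqref{eq-Q}, and $X'_k=\lambda_kE\circ X_k$ for scalars $\lambda_k$. Comparing coefficients gives $C'_kQ=\lambda_kC_k$, and \eqref{eq-Qpost} follows.
\end{proof}

\begin{proof}[\textbf{Proof of part (a)}]
The map $\Psi$ has $N(n_3-1)$ components. The hypothesis is equivalent to $N(n_3-1)<p$, so the format is not regular, and Lemma~\ref{lem-regular} applies. In particular, every regular format has $N\ge d$ and all $n_i\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of part (d)}]
Cover the larger table by subtables of the smaller format that contain the cell $(0,0,0)$. The model restricts to each of them, and generic parameters remain generic. If the smaller format is regular, a vector in the kernel of the Jacobian vanishes on every subtable, so it is zero. If the smaller format is identified, the competing probabilities \eqref{eq-post} are a relabeling of the true ones on every subtable. These relabelings agree, because the $d$ probabilities at $(0,0,0)$ are distinct.
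\end{proof}

\begin{proof}[\textbf{Proof of part (b)(i)}]
Suppose that the format is not regular. Take a generic $\theta$ and the curve $\theta(\epsilon)$ of Lemma~\ref{lem-regular}. General position is an open condition, so Lemma~\ref{lem-reduce} applies to $\theta'=\theta(\epsilon)$ for small $\epsilon$. The matrices $E$ and $Q$ are smooth in $\epsilon$. At $\epsilon=0$, all entries of $E$ are one and $Q$ is the identity. The logarithmic derivative of \eqref{eq-Q} at zero is
\[
\dot\Phi_r/\Phi_r=\dot E+\sum_q\dot Q_{rq}\,\Phi_q/\Phi_r .
\]
The left side is additive, and $\dot E$ does not depend on $r$. By Lemma~\ref{lem-vand}(b), $\dot Q$ is diagonal. The derivative of \eqref{eq-Qpost} is then zero. Hence $\dot\theta=0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of part (b)(ii)}]
We use the order $(2d,2d,2)$ and let all entries of $A,B,C$ vary. This does not change the generic rank of the Jacobian. Let $\mathcal T$ be the span of the additive matrices and of all matrices $\dot X_1/X_1-\dot X_0/X_0$. The rank is $\dim\mathcal T-(4d-1)$, and $p=4d(d-1)$. So it suffices to find one point with $X_0,X_1>0$ and $\dim\mathcal T\ge4d^2-1$.

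Let $A=B$ have rank $d$ and rows $(1,x)$, where $x$ ranges over $2d$ nonnegative points of $\mathbb R^{d-1}$ chosen below. We view a matrix as a function of its row point $x$ and its column point $y$. Let $\Lambda$ be diagonal of size $d-1$ with distinct positive entries, and put $\Lambda_\epsilon=\diag(1,\epsilon\Lambda)$ and $\omega=x^\top\Lambda y$. Choose $C$ so that
\[
X_0=AB^\top=1+x^\top y,\qquad X_1=A\Lambda_\epsilon B^\top=1+\epsilon\omega .
\]
We exhibit $4d^2-1$ linearly independent limits of elements of $\mathcal T$ as $\epsilon\to0$.

First vary $A$ and $B$ only. Then $\dot X_1/X_1$ tends to an additive matrix. So the limits include all matrices $(\dot AB^\top+A\dot B^\top)/X_0$, which form a space of dimension $3d^2$.

Next take $\dot A=AZ$ and $\dot B=-BZ^\top$, and vary $\Lambda_\epsilon$ among diagonal matrices. Then $\dot X_0=0$ and $\dot X_1=A(Z\Lambda_\epsilon-\Lambda_\epsilon Z+\dot\Lambda_\epsilon)B^\top$. For small $\epsilon>0$ the diagonal entries of $\Lambda_\epsilon$ are distinct, so the middle factor is arbitrary. Hence $\mathcal T$ contains $x^\top Uy/X_1$ and $(w^\top x-w^\top x/X_1)/\epsilon=(w^\top x)\,\omega/X_1$, and likewise with $y$. So the limits include
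\[
h(x,y)=x^\top Uy+(w^\top x+\tilde w^\top y)\,\omega ,
\]
which depends linearly on the $d^2-1$ entries of $(U,w,\tilde w)$. It remains to choose the points so that $X_0\circ h=\dot AB^\top+A\dot B^\top$ forces $(U,w,\tilde w)=0$.

Take the origin, $\delta$ times the unit vectors $e_1,\dots,e_{d-1}$, and generic positive points $\xi_1,\dots,\xi_d$. The functional
\[
\alpha_i(\psi)=\psi(\xi_i)-\psi(0)-\sum_l\xi_{il}\,\frac{\psi(\delta e_l)-\psi(0)}{\delta}
\]
annihilates affine functions. Apply $\alpha_i$ in $x$ and $\alpha_j$ in $y$. This annihilates $\dot AB^\top+A\dot B^\top$. It also annihilates $h$, each of whose terms is linear in $x$ or in $y$. It must therefore annihilate $(x^\top y)h$.

Every monomial of $(x^\top y)h$ has degree at least two in $x$ and in $y$. As $\delta\to0$, these $d^2$ linear equations thus tend to $(\xi_i^\top\xi_j)\,h(\xi_i,\xi_j)=0$. If $\Xi$ is the $d\times(d-1)$ matrix with rows $\xi_i$, the limiting system is
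\[
\Xi U\Xi^\top+\diag(\Xi w)\,\Xi\Lambda\Xi^\top+\Xi\Lambda\Xi^\top\diag(\Xi\tilde w)=0 .
\]
The left null space of $\Xi$ is spanned by a vector $\mu$ with no zero entry and with $\mu^\top\one\ne0$. Multiplying by $\mu^\top$ on the left gives $(\mu\circ\Xi w)^\top\Xi=0$, so $\Xi w$ is a multiple of $\one$. Since $\mu^\top\Xi w=0$, we get $w=0$. In the same way $\tilde w=0$, and then $U=0$. The limiting system has only the zero solution, so the same holds for small $\delta$. We fix such a $\delta$ and then take $\epsilon$ small.
\end{proof}

\begin{proof}[\textbf{Proof of part (b)(iii)}]
Call the first $m_1$, $m_2$ and $m_3$ values of the variables the \emph{core}, and give the core generic parameters. Each variable has two further values. Normalize the row of the first to have entry one in column $1$, and the row of the second to have entry one in column $d$. This is a change of coordinates, because rescaling a row does not change $\Psi$. Now set the other entries of these rows to zero.

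The components $\Psi_{ijk}$ with at most one index outside the core are rational functions defined at this point. It suffices to show that their joint derivative is injective. Take a vector in its kernel, and put $\eta_{ijk}=(\dot X_k/X_k)_{ij}$.

Let $a$ and $b$ be the two further values of the first variable. Put $\Gamma_r=(B_{jr}C_{kr})_{j,k}$, with $j,k$ in the core. Up to additive matrices,
\[
\eta_{a\cdot\cdot}=\sum_{q\ne1}\dot A_{aq}\,\Gamma_q/\Gamma_1,\qquad \eta_{b\cdot\cdot}=\sum_{q\ne d}\dot A_{bq}\,\Gamma_q/\Gamma_d .
\]
The kernel equations say that both differ from $\eta_{0\cdot\cdot}$ by an additive matrix. By Lemma~\ref{lem-vand}(c), applied to the $\Gamma_r$, all $\dot A_{aq}$ and $\dot A_{bq}$ vanish. Hence $\eta_{0\cdot\cdot}$ is additive. The same argument applies to the other two variables.

On the core, the kernel equations read
\[
\eta_{ijk}=\eta_{0jk}+\eta_{i0k}+\eta_{ij0}-\eta_{i00}-\eta_{0j0}-\eta_{00k}+\eta_{000}.
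\]
So $\eta$ is a sum of three functions of one index each. Let $X^{(r)}=(A_{ir}B_{jr}C_{kr})_{i,j,k}$ on the core. The arrays $\dot X^{(r)}-\eta\circ X^{(r)}$ are tangent to the rank-one arrays at $X^{(r)}$, and they sum to zero. By nondefectivity each of them vanishes. Since $X^{(1)}$ is constant under our normalization, $\eta=0$. Thus every $\dot X^{(r)}$ is zero, and so is the core part of the vector.
\end{proof}

\begin{proof}[\textbf{Proof of part (c)}]
By (c2) and parts (a), (b)(i) and (d), the format is regular and $N\ge d$. Let $\theta$ be generic and $\Psi(\theta')=\Psi(\theta)$. Then $\theta'$ is generic by Lemma~\ref{lem-regular}, so $V'$ is in general position and Lemma~\ref{lem-reduce} applies.

Write $a_i$ and $b_j$ for the rows of $A$ and $B$, as column vectors. At cell $(i,j)$, equation~\eqref{eq-Q} reads $a'_i\circ b'_j=E_{ij}\,Q(a_i\circ b_j)$. Use $i=0$ and $i=1$, and recall that $a_0=a'_0=\one$. Eliminating $b'_j$ shows that every $b_j$ is an eigenvector of
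\[
H=Q^{-1}\diag(a'_1)^{-1}\,Q\,\diag(a_1).
\]

We claim that $H$ is a scalar matrix. If $n_2>d$, it has $d+1$ eigenvectors, any $d$ of which are linearly independent, and this forces it to be scalar. Otherwise $(n_1,n_2-1,n_3)$ is regular. Let $\K$ be the algebraic closure of the field generated by $\theta$ without the last row of $B$. By Lemma~\ref{lem-regular}, the entries of $\theta'$ outside the last row of $B'$ lie in $\K$. By Lemma~\ref{lem-vand}(a), $Q$ is determined by \eqref{eq-Q} on the first $n_2-1$ columns. So $H$ has entries in $\K$. Its eigenvector $b_{n_2-1}$ is generic over $\K$, so by (G1) its eigenvectors are dense. This proves the claim.

Thus $Q\diag(a_1)=\gamma\diag(a'_1)Q$ for a scalar $\gamma$. The entries of $a_1$ are distinct, so each row of the invertible matrix $Q$ has exactly one nonzero entry. By \eqref{eq-Qpost}, the competing probabilities are a relabeling of the true ones.

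Finally, the format $(2,d+1,d^2+d)$ has $n_2>d$, $N=d$ and $D=d^2+d-1$. The format $(2,2d,2d+1)$ has $n_2>d$ and satisfies (c2) by (b)(ii). Both are therefore identified.
\end{proof}

\section{Remaining proofs}\label{app-rest}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop-closed}}]
Only group $r$ contributes to the cells $(r,0)$, $(0,r)$ and $(r,r)$. The factors $u_g$ and $v_g$ cancel from $\tilde\beta_{gr}$, so
\[
\tilde\beta_{gr}=\gamma_r\,\frac{A_{0r}B_{0r}C_{gr}}{\sum_qA_{0q}B_{0q}C_{gq}}=\gamma_r\Pr(R=r\mid F=0,S=0,G=g),
\]
where $\gamma_r=\kappa(r,0)\kappa(0,r)/\{\kappa(r,r)\kappa(0,0)\}$. These probabilities sum to one over $r$. Hence $1/\gamma_r=((\tilde\beta^\top\tilde\beta)^{-1}\tilde\beta^\top\one)_r$. Adding the members of group $r$ in the four cells gives \eqref{eq-closed}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-point}}]
The table $\Pr(F,S,G=g)$ equals $\diag(u_g)A\diag(C_g)B^\top\diag(v_g)$ and has rank $d$. Comparing column spaces shows that $\Delta_g=\diag(u'_g/u_g)$ maps $\col(A')$ onto $\col(A)$. Hence $\Delta_g\Delta_0^{-1}A=AH_g$ for some matrix $H_g$. Every row of $A$ is a left eigenvector of $H_g$, so $H_g$ is scalar. As $A$ has no zero row, $\Delta_g=\gamma_g\Delta_0$ for a scalar $\gamma_g$. In the same way, $\tilde\Delta_g=\diag(v'_g/v_g)$ equals $\tilde\gamma_g\tilde\Delta_0$. Therefore
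\[
A\diag(C_g)B^\top=(\Delta_0A')\diag(\gamma_g\tilde\gamma_gC'_g)(\tilde\Delta_0B')^\top\qquad\text{for all }g .
\]
The Kruskal rank of a matrix is the largest $k$ such that any $k$ columns are linearly independent. By \citet{kruskal}, a sum of $d$ rank-one arrays determines its terms up to order if the Kruskal ranks of the three factors sum to at least $2d+2$. Here they are $d$, $d$ and at least $2$. So the terms on the two sides agree up to order. Multiplying them by $u_g(f)v_g(s)$ gives the two joint distributions.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop-limits}}]
(a) If the interaction of $(F,S,G)$ is added, then $W$ is unrestricted. We can multiply the first column of $C$ by $1+\epsilon$ and adjust $W$ to keep the observed distribution. If the interaction of $(F,S,R)$ is added, the model is $W\phi_r(f,s)C_{gr}$ with $\phi_r$ unrestricted. Replacing $\phi_1$ by $\phi_1+\epsilon\phi_2$ and $C_{g2}$ by $C_{g2}-\epsilon C_{g1}$ keeps the observed distribution. In both cases $\Pr(R=1)$ strictly increases for small $\epsilon>0$. The other two interactions follow by symmetry.

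(b) A positive matrix can be given any positive row and column sums with equal totals by scaling its rows and columns \citep{sinkhorn}. For each $g$, scale $B$ to have margins $\Pr(S\mid G=g)$ and $\Pr(R\mid G=g)$. The resulting joint distribution has the form \eqref{eq-model}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-known}}]
Put $t_g=u_gv_g^\top$ and $C_{gr}=M_{gr}/\langle\phi_r,t_g\rangle$, where the brackets denote the sum of entrywise products. Then $P_g=t_g\circ X_g$ with $X_g=\sum_rC_{gr}\phi_r$. Let $V$ be the span of the $\phi_r$, and let $\K_0$ be the countable field generated by all $\phi_r$ and $t_g$. For almost every $M$, the ratios within the rows of $C$ are algebraically independent over $\K_0$.

Take a competing model and put $\K_1=\K_0(\phi')$. By (G2), some row $C_{g^*}$ is generic over $\K_1$. The matrix $X_{g^*}$ has a partner in $V'$. By (G1) and Lemma~\ref{lem-rigid}(a), $\phi'_r=t\circ\psi_r$, where $\psi_r=\sum_qQ_{rq}\phi_q$ and $Q$ is invertible with entries in $\K_1$. As in Lemma~\ref{lem-reduce}, Lemma~\ref{lem-rigid}(b) gives $X'_g=\lambda_g\,t\circ X_g$ for every $g$. Hence $t'_g\circ t=t_g/\lambda_g$ and $C'_gQ=\lambda_gC_g$. The competing table of group $r$ in location $g$ is thus
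\[
C'_{gr}\,t'_g\circ\phi'_r=(C_gQ^{-1})_r\;t_g\circ\psi_r .
\]
Its entries sum to $M_{gr}>0$, so $(C_gQ^{-1})_r\langle\psi_r,t_g\rangle=C_{gr}\langle\phi_r,t_g\rangle$ and $\langle\psi_r,t_g\rangle\ne0$. For $g=g^*$ this is a linear relation over $\K_1$ among the entries of a generic vector, so it holds identically. Therefore $Q$ is diagonal, and the displayed table equals the true table $C_{gr}\,t_g\circ\phi_r$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor-mle}}]
For a smooth multinomial model on an open parameter set, the conclusions hold under three conditions at the truth: the cell probabilities are positive, the Jacobian has full column rank, and convergence of the cell probabilities implies convergence of the parameters \citep[][Sections 14.8--14.9]{bishop}. This result is due to \citet{birch}. We parametrize by $\theta$ and by log-linear coordinates for $W$ up to scale, on the open set where Assumption~\ref{a-label} holds. Let $\theta$ be generic.

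The first condition is clear. A vector in the kernel of the Jacobian has $\dot\theta=0$ by regularity, and hence $\dot W=0$. This gives the second.

For the third, consider the set of pairs $(\vartheta/(1+\vartheta),\Psi(\vartheta))$ over positive $\vartheta$. It is semialgebraic over $\Q$ of dimension $p$. The points added by taking its closure form a set of smaller dimension \citep[Proposition 2.8.13]{bcr}. By (G3), none of them lies over $\Psi(\theta)$, which has transcendence degree $p$. Now let the observed distributions of $(\theta_\nu,W_\nu)$ converge to the true one. Then $\Psi(\theta_\nu)\to\Psi(\theta)$, so every subsequence of $\theta_\nu$ has a further subsequence with a finite positive limit in the same fiber. This limit is a relabeling of the truth that satisfies Assumption~\ref{a-label} with weak inequalities. It must be the truth. Hence $\theta_\nu\to\theta$, and $W_\nu\to W$ follows.
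\end{proof}

\begin{proof}[\textbf{Derivation of Table~\ref{tab}}]
The last column is Theorem~\ref{thm-main}(a). For example, in the format $(K,K,2)$ that condition is $K(2d-K)>1$. The first three rows follow from the two formats named in the theorem and part (d). In the fourth row, both $(K,K,d_G)$ and $(K,K-1,d_G)$ satisfy (b)(i), so part (c) applies.

For the fifth row, put $m=K-3\ge5$. By \citet{lickteig}, the format $(m,m,m)$ with $m\ne3$ is nondefective when $d(3m-2)\le m^3$. This bound implies $2(d-1)\le(m-1)^2$. For $m=5$ this is because $d\le9$. For $m\ge6$ it follows from
\[
\{(m-1)^2+2\}(3m-2)-2m^3=(m-6)(m-1)^2 .
\]
So $(K-1,K-1,K-1)$ is finitely identified by (b)(iii), and $(K,K,K)$ is identified by (c) and (d).

For the last row, the case $d=2$ follows from the format $(2,3,6)$. For $d\ge3$ we check that $(d,d,3)$ is nondefective. Let $A$ and $B$ be identity matrices, and let no two columns of $C$ be proportional. Consider a linear relation among the $d$ tangent spaces. At a position $(r,r)$ of the first two indices, only the $r$th space contributes. At $(r,q)$ with $r\ne q$, only the $r$th and $q$th contribute, by multiples of the corresponding columns of $C$. All contributions therefore vanish. By (b)(iii), the format $(d+2,d+2,5)$ is finitely identified, and by (c), $(d+2,d+2,6)$ is identified.
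\end{proof}

\end{document}
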